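# Online Microgrid Revenue Maximization in Multiple Parking Stations: The Optimal Dependence on Slackness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid that charges electric vehicles (EVs) must respect a local peak constraint in each station and a global one over all stations. We study its revenue when EVs arrive online and pay only for a full charge. Charging may be interrupted or abandoned, every stay is at least $s>1$ times the minimum charging time, and no rate limit exceeds a peak limit that applies to it. We prove that the optimal randomized competitive ratio against an oblivious adversary is $\Theta(1+\log\frac{s}{s-1})$, for any number of stations and arbitrary valuations. The best previous bound known to us for $s$ near 1 is $O(\frac1{s-1})$, even for a single charger. The logarithmic bound extends to radial networks of any depth if each rate limit is at most $1/32$ of the peak limits above it. It is achieved deterministically if the rates are smaller by a further logarithmic factor. For radial networks without these extra restrictions on rates, we give randomized algorithms whose ratio depends only on $s$ and tends to $e/(e-1)$ as $s\to\infty$.

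## I. Introduction

EV charging is a large load, but it can be deferred, because a vehicle is usually parked for longer than it needs to charge. An operator can use this spare time to serve more customers without raising its peak demand. It must do so before it knows who will arrive next.

### A. Peak Constraints in Microgrids

A campus or a company often runs several parking stations behind one grid connection. The equipment of each station imposes a *local* peak constraint, and the connection or the tariff imposes a *global* one. Larger sites have intermediate feeders and transformers, so that the constraints form a tree. We call such a network *radial*.

### B. EV Charging Scheduling in Microgrids

Alinia, Hajiesmaili and Crespi [1] formulated revenue maximization under local and global peak constraints. For $m$ stations, with all EVs known and present at the start, they give the approximation ratio
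$$1+\sum_{j=1}^m\frac{C_j}{C_j-K_j}\cdot\frac{s}{s-1}.$$
Here $C_j$ is the local peak limit, $K_j$ is the largest charging rate in station $j$, and $s$ is the slackness parameter. The bound deteriorates with the number of stations, with fast chargers, and with small slackness. We ask which of these losses are necessary in the harder setting where EVs arrive online.

### C. Problem and Contributions

Put
$$\varepsilon=\min\{1-1/s,\ 1/2\},\qquad \Lambda=\lceil\log_2(1/\varepsilon)\rceil .$$
Let $\kappa\le1$ bound the ratio of an EV's rate limit to any peak limit on its supply path. Throughout, an accepted EV may be interrupted or dropped, and the adversary is oblivious. All hidden constants are absolute.

- **The optimal ratio.** Under local and global peak constraints, we give a randomized $O(\Lambda)$-competitive algorithm for every $m$ and every $\kappa\le 1$ (Theorem IV.4). Every randomized algorithm has ratio $\Omega(\Lambda)$ (Theorem V.1). Thus the number of stations and the factor $C_j/(C_j-K_j)$ disappear, and $s/(s-1)$ is replaced by its logarithm.

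- **Any radial network.** The ratio $O(\Lambda)$ holds at any depth if $\kappa\le1/32$, and deterministically if $\kappa\le1/(32\Lambda)$ (Theorems IV.3 and IV.4). For any depth and any $\kappa\le1$, a randomized algorithm has ratio $O(\varepsilon^{-5})$ (Theorem IV.6). No bound depending only on $s$ exists if stations may draw from two feeders (Proposition V.2).

- **Large slackness.** On every radial network with $\kappa\le 1$, a randomized algorithm has ratio $e/(e-1)+O(s^{-1/8})$ as $s\to\infty$ (Theorem V.4). The earlier online bounds for all-or-nothing jobs [4], [5] do not go below 2.

The results are theoretical. The hidden constants are large, and we have not optimized them.

### D. Paper Organization

Section II discusses earlier work and Section III defines the model. Section IV presents and analyzes the main algorithm. Section V proves the lower bounds and treats large slackness. Section VI concludes.

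## II. Related Work

### A. Scheduling in the Single Station Scenario

A single station corresponds to a computing cluster with deadline-sensitive jobs, studied offline by Jain et al. [3]. Online and without slackness, no constant ratio is possible, even with randomization [9]. Lucier et al. [4] and Azar et al. [5] obtain ratios that depend only on $s$ and are polynomial in $1/\varepsilon$. Eberle [6] achieves $O(1/\varepsilon)$, also on several machines. This is optimal for deterministic algorithms on one machine.

Logarithmic dependence on $\varepsilon$ was known for special valuations: equal values on one machine [7], and values proportional to demand on many machines [8]. To our knowledge, for arbitrary values it is new even in a single station. When partial service earns partial value, the ratio $e/(e-1)$ is known on one machine [11]. Chen et al. [12] study how much extra power lets a station serve every EV. Our algorithms use no extra power.

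### B. Scheduling in the Multiple Station Scenario

The follow-up [2] to [1] considers online arrivals. It gives a 2-competitive algorithm when partial charging is paid for, and analyzes an online algorithm for the all-or-nothing model in special cases.

We use several existing ideas. Bounding the load through earliest arrivals and latest deadlines comes from Bar-Noy et al. [13], who treat a single link. Accepting and evicting by marginal contribution is familiar from online submodular maximization [14]. We also use random selection of a class [15], sampling with alteration [16], and the price function of Mehta et al. [17]. The lower bound adapts the rounds of Koren and Shasha [10]. The step that removes the dependence on the network is Lemma IV.1, a submodular version of F. Riesz's rising sun inequality.

## III. System Model

The network is a rooted tree in which node $u$ has a constant peak limit $C_u>0$. Each EV $i$ is attached to a given node, its station. Let $P(i)$ be the path from that node to the root. We say that $i$ is *under* $u$ if $u\in P(i)$. The root has level 1, and the largest level $h$ is the *depth*. The microgrid of [1] has $h=2$.

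EV $i$ is *present* during its window $I_i=[a_i,d_i)$, of length $L_i$. It has demand $D_i>0$, value $v_i>0$ and rate limit $k_i$, where
$$D_i\le k_iL_i/s,\qquad k_i\le\kappa C_u\quad\text{for all }u\in P(i).\tag{1}$$
We always assume $\kappa\le1$. Otherwise slackness could be measured against a rate that the network cannot supply.

For a set $S$ of EVs, $S(t)$ denotes its members present at time $t$. We write $D(S)=\sum_{i\in S}D_i$, and likewise for other quantities. For a set function $\phi$, put $\phi(i\mid S)=\phi(S\cup\{i\})-\phi(S)$.

### A. Problem Formulation

A schedule gives EV $i$ a rate $y_i(t)\in[0,k_i]$, equal to zero outside $I_i$, such that
$$\sum_{i\text{ under }u}y_i(t)\le C_u\qquad\text{for all }u,t.$$
Its revenue is the total value of the EVs with $\int y_i\ge D_i$. A set of EVs is *feasible* if some schedule fully charges all of them. OPT is the largest value of a feasible set.

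An online algorithm knows the network, $s$ and $\kappa$, and learns of EV $i$ at time $a_i$. It is *$c$-competitive* if its expected revenue is at least $\mathrm{OPT}/c$ on every finite instance. Power assigned to a full battery is simply left unused.

Time is continuous. If arrivals and deadlines are integers, averaging the rates over each slot gives an online schedule in slotted time, as in [1].

### B. Preliminaries

We use two classical facts.

**(F1)** In a flow network with one source and several sinks, the maximum flow $\phi(S)$ into a set $S$ of sinks is monotone and submodular. The achievable inflow vectors form the polymatroid $\{x\ge0: x(S)\le\phi(S)\text{ for all }S\}$ [18].

**(F2)** For $w\ge0$, the maximum of $\sum_iw_ix_i$ over this polymatroid is [19]
$$\hat\phi(w)=\int_0^\infty\phi(\{i:w_i>y\})\,dy .$$
In particular, $\hat\phi$ is subadditive.

Let $f(S)$ be the largest total power that the tree can deliver to $S$ when windows and rate limits are ignored. By (F1), $f$ is monotone and submodular. If every EV of $S$ is under some node of a set $U$, then $f(S)\le\sum_{u\in U}C_u$.

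## IV. Scheduling Algorithm

### A. OCS Algorithm

The *Online Charging Scheduling* (OCS) algorithm charges EV $i$ either at rate zero or at the fixed rate
$$r_i=\frac{D_i}{(1-\varepsilon/2)L_i}.$$
An EV is therefore fully charged if it is idle for at most $\varepsilon L_i/2$ time. Put $\mu_i=r_iL_i$. Since $1/s\le1-\varepsilon\le(1-\varepsilon/2)^2$, we have
$$r_i\le(1-\varepsilon/2)k_i,\qquad D_i\le\mu_i\le2D_i.\tag{2}$$

OCS has two parameters, $\gamma\ge2$ and $\theta\in(0,1)$. EV $i$ belongs to *class* $\ell\in\mathbb Z$ if $\gamma^\ell\le v_i/\mu_i<\gamma^{\ell+1}$. Each class maintains its own list of EVs, using a $\theta$ share of the network as a yardstick.

Let $g(S)$ be the largest total power deliverable to $S$ under the limits $\theta C_u$ when each $i$ takes at most $r_i$. Define
$$\Phi(S)=\int g(S(t))\,dt .$$
By (F1), $g$ and $\Phi$ are monotone and submodular. Clearly $\Phi(S)\le\mu(S)$. The integral covers both past and future, and departure does not remove an EV from its list.

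**Algorithm 1: OCS**

1. Start with an empty list $H_\ell$ for each class $\ell$.
2. When an EV $i$ of class $\ell$ arrives, call Select$(i,H_\ell)$.
3. At time $t$, the *candidates* are the present members of the lists. Scan them in non-increasing order of class. Give candidate $i$ the rate $r_i$ if this fits at every node of $P(i)$. Otherwise *pause* it.

**Algorithm 2: Select$(i,H)$**

1. If $\Phi(i\mid H)<\mu_i/2$, reject $i$ and return.
2. Accept $i$ and add it to $H$.
3. While some $j\in H$ has $\Phi(j\mid H\setminus\{j\})<\mu_j/4$, remove one such $j$ permanently.

Rates change only at arrivals and deadlines, and $\Phi$ is evaluated by maximum flow computations. Hence OCS runs in polynomial time.

### B. Analysis

A rejected EV meets congestion during much of its window, possibly at different nodes at different times. The optimum may charge it during the rest of the window. The first lemma bounds what the optimum can gain in this way.

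**Lemma IV.1.** *Let $Y(t)$ be a set of EVs that changes finitely often and is empty outside a bounded interval, and let $0<p<1$. Let $Z$ be a feasible set such that each $i\in Z$ belongs to $Y(t)$ for more than a fraction $p$ of $I_i$. Then*
$$D(Z)\le\Big(\frac2p-1\Big)\int f(Y(t))\,dt .$$

*Proof.* Define
$$w_i(t)=\max_{\tau\le t}\int_\tau^t\big(\mathbf 1[i\in Y(t')]-p\big)\,dt',\qquad Q(t)=\{i:w_i(t)>0\}.$$
Thus $w_i$ is a queue that is filled at rate 1 while $i\in Y(t)$ and drained at rate $p$. The vector $w$ is piecewise linear and vanishes outside a bounded interval. At all but finitely many times, $Y(t)\subseteq Q(t)$ and, for small $\delta>0$,
$$w(t+\delta)=\big(w(t)-p\delta\mathbf 1_{Q(t)}\big)+\delta\mathbf 1_{Y(t)} .$$
The set $Q(t)$ is the support of $w(t)$, so the subtraction lowers $\hat f$ by exactly $p\delta f(Q(t))$. Subadditivity gives
$$\hat f(w(t+\delta))\le\hat f(w(t))-p\delta f(Q(t))+\delta f(Y(t)).$$
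The function $\hat f(w(t))$ is Lipschitz and has bounded support. Integrating its derivative yields $p\int f(Q)\le\int f(Y)$. Reversing time gives sets $Q'(t)$ with the same properties.

Let $i\in Z$ and $t\in I_i$. The integral of $\mathbf 1[i\in Y]-p$ over $I_i$ is positive, so it is positive over $[a_i,t]$ or over $[t,d_i]$. Hence $Z(t)\subseteq Q(t)\cup Q'(t)$. For almost all $t$ we have $Y(t)\subseteq Q(t)\cap Q'(t)$, and submodularity gives
$$f(Z(t))\le f(Q(t))+f(Q'(t))-f(Y(t)).$$
Feasibility implies $D(Z)\le\int f(Z(t))\,dt$, which completes the proof. ∎

The next lemma describes one class. It does not use slackness.

**Lemma IV.2.** *Suppose that $r_i\le\theta C_u/2$ for every EV $i$ of a class and every $u\in P(i)$. Let $A$ be the set of EVs of this class that are ever accepted, and let $H^*$ be its final list. Then:*

*(a) $\mu(H^*)\ge\mu(A)/4$.*

*(b) At any time, the present members of the current list under a node $u$ have total rate at most $8\theta C_u$.*

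*(c) Every feasible subset $O$ of the class satisfies $D(O)\le7\mu(A)/\theta$.*

*Proof.* (a) Accepting $i$ raises $\Phi(H)$ by at least $\mu_i/2$. Removing $j$ lowers it by less than $\mu_j/4$, and each accepted EV is removed at most once. So $\mu(H^*)\ge\Phi(H^*)\ge\mu(A)/4$.

(b) Let $H$ be the list at time $t$. By Step 3 of Select, each $j\in H(t)$ has a time $\tau_j\in I_j$ with
$$g\big(j\mid H(\tau_j)\setminus\{j\}\big)\ge r_j/4 .$$
Let $S$ consist of the members of $H(t)$ under $u$ with $\tau_j\le t$, ordered by arrival time. Every predecessor of $j$ in $S$ arrives by $a_j$ and is present at $t$, so it is present at $\tau_j$. By submodularity, adding $j$ to its predecessors raises $g$ by at least $r_j/4$. Hence $r(S)\le4g(S)\le4\theta C_u$.

For the members with $\tau_j>t$, use the order of non-increasing deadlines. Again every predecessor of $j$ is present at $\tau_j$, so their total rate is also at most $4\theta C_u$.

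(c) Call $u$ *heavy* at time $t$ if the members of $A(t)$ under $u$ have total rate at least $\theta C_u/2$. Let $Y(t)$ be the set of EVs under a heavy node. The topmost heavy nodes have disjoint subtrees, so $f(Y(t))\le(2/\theta)\,r(A(t))$. Therefore $\int f(Y)\le2\mu(A)/\theta$.

Suppose that $i$ is rejected when the list is $H\subseteq A$, and take $t\in I_i$ with $i\notin Y(t)$. An allocation attaining $g(H(t))$ leaves room for $r_i$ at every node of $P(i)$, so $g(i\mid H(t))=r_i$. Since $\Phi(i\mid H)<\mu_i/2$, EV $i$ belongs to $Y(t)$ for more than half of its window.

Lemma IV.1 with $p=1/2$ now gives $D(O\setminus A)\le6\mu(A)/\theta$. Finally, $D(O\cap A)\le\mu(A)$. ∎

To combine the classes, let $A_\ell$ and $H^*_\ell$ be the sets of Lemma IV.2 for class $\ell$, and put $V=\sum_\ell\gamma^\ell\mu(A_\ell)$. An EV of class $\ell$ has $v_i\le2\gamma^{\ell+1}D_i$. Under the hypothesis of the lemma, parts (c) and (a) give
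$$\mathrm{OPT}\le\frac{14\gamma}{\theta}\,V,\qquad\sum_\ell\gamma^\ell\mu(H_\ell^*)\ge\frac V4.\tag{3}$$

Call EV $i$ *good* if it is a candidate throughout its window and is paused for at most $\varepsilon L_i/4$ time. Good EVs are fully charged.

**Theorem IV.3.** *Let $q\ge1$ be an integer and let $\kappa\le1/(32q)$. On every radial network, OCS with $\theta=1/(16q)$ and $\gamma=\lceil64\varepsilon^{-1/q}\rceil$ is a deterministic $O(q\,\varepsilon^{-1/q})$-competitive algorithm, even if only good EVs are counted. In particular, it is $O(\Lambda)$-competitive when $\kappa\le1/(32\Lambda)$.*

*Proof.* Lemma IV.2 applies because $r_i\le\kappa C_u\le\theta C_u/2$. By part (b), the candidates of any $q$ consecutive classes have total rate at most $C_u/2$ under each node $u$.

Suppose that an EV of class $\ell$ is paused at time $t$. Under some node $u$ of its path, the candidates of classes at least $\ell$ have total rate above $C_u$. Those of classes at least $\ell+q$ then have total rate above $C_u/2$, while those of class $\ell$ have at most $C_u/2$. Sum over the topmost such nodes. The total paused rate of class $\ell$ is at most the total rate of the candidates of classes at least $\ell+q$.

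Let $B_\ell$ be the set of members of $H_\ell^*$ that are not good. Integrating over time gives
$$\frac\varepsilon4\,\mu(B_\ell)\le\sum_{\ell'\ge\ell+q}\mu(A_{\ell'}).$$
Multiply by $\gamma^\ell$ and sum over $\ell$. Since $\gamma\ge2$,
$$\sum_\ell\gamma^\ell\mu(B_\ell)\le\frac{8\gamma^{-q}}{\varepsilon}\,V.\tag{4}$$
The right side is at most $V/8$. By (3), the good EVs have value at least $V/8\ge\mathrm{OPT}/(1792\,q\gamma)$. For the last claim take $q=\Lambda$, so that $\varepsilon^{-1/q}\le2$. ∎

Large rates leave no room to run many classes side by side. We then choose among the classes at random.

**Theorem IV.4.** *There is a randomized online algorithm with competitive ratio*

*(a) $O(\Lambda)$ on every radial network, if $\kappa\le1/32$;*

*(b) $O(h\Lambda)$ on every radial network of depth $h$, for every $\kappa\le1$.*

*In particular, the ratio is $O(\Lambda)$ under local and global peak constraints, for any number of stations and every $\kappa\le1$.*

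*Proof.* Set $\gamma=2$, $\theta=1/16$ and $N=\Lambda+20$. Choose a residue modulo $N$ uniformly at random, and ignore all EVs whose class has a different residue. Below, $V$ refers to the retained EVs and $\mathrm{OPT}'$ denotes their optimum.

(a) Run OCS on the retained EVs. One class has candidate rate at most $C_u/2$ under each node $u$, and every retained class above $\ell$ is at least $\ell+N$. So (4) holds with $N$ in place of $q$. The revenue is at least $V/8=\Omega(\mathrm{OPT}')$, and $\mathbb E[\mathrm{OPT}']\ge\mathrm{OPT}/N$.

(b) Give EV $i$ *type* 0 if $r_i\le C_u/32$ for all $u\in P(i)$. Otherwise, its *anchor* is the topmost $u\in P(i)$ with $r_i>C_u/32$, and its type is the level of the anchor. Choose $d\in\{0,\dots,h\}$ uniformly, and also ignore all EVs not of type $d$. Then
$$\mathbb E[\mathrm{OPT}']\ge\frac{\mathrm{OPT}}{N(h+1)}.$$
It remains to earn $\Omega(\mathrm{OPT}')$. For $d=0$ the proof of (a) applies, so let $d\ge1$.

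*Selection.* Run Select in a virtual network, obtained by deleting the nodes below level $d$, attaching each EV to its anchor, and multiplying the limits at level $d$ by 32. Feasible sets remain feasible, and the hypothesis of Lemma IV.2 holds. Thus (3) holds with $\mathrm{OPT}'$ in place of OPT.

*Coloring.* By Lemma IV.2(b), the present members of one list with anchor $u$ have total rate at most $16C_u$. Each has rate above $C_u/32$, so there are fewer than 512 of them. When Select finishes accepting an EV, give it a color in $\{1,\dots,512\}$ not used by any other present member of its list with the same anchor.

One color is drawn uniformly in advance, and only EVs of that color become candidates. The lists and the coloring do not depend on this draw. Step 3 of OCS is run in the real network. Under any node $z$ of level at most $d$, the candidates of one class have total rate at most $C_z$. At level $d$ there is at most one such candidate, and above level $d$ Lemma IV.2(b) applies.

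*Pauses.* Suppose that candidate $i$ of class $\ell$ does not fit at node $z$.

- If $z$ is above its anchor, the candidates of higher classes under $z$ have total rate above $C_z/2$.
- Otherwise, since $r_i\le C_z$, another candidate with the same anchor $u$ was served before $i$. It has the same color as $i$, so its class is higher. Its rate exceeds $C_u/32$.

In both cases, $P(i)$ contains a node of level at most $d$ at which the candidate rate of higher classes exceeds $1/32$ of the limit. Sum over the topmost such nodes. The paused rate of class $\ell$ is at most 32 times the candidate rate of the classes at least $\ell+N$.

Let $B_\ell$ now be the set of members of $H_\ell^*$ that have the chosen color and are not good. As in (4),
$$\sum_\ell2^\ell\mu(B_\ell)\le32\cdot\frac{8\cdot2^{-N}}{\varepsilon}\,V\le2^{-12}V.$$
By (3), the chosen color carries at least $V/(4\cdot512)=2^{-11}V$ of the sum $\sum_\ell2^\ell\mu(H^*_\ell)$ in expectation. The expected revenue is therefore at least $2^{-12}V=\Omega(\mathrm{OPT}')$. ∎

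### C. Arbitrary Depth and Arbitrary Rates

The factor $h$ can be removed at the price of a worse dependence on $\varepsilon$. We need a sampling lemma that avoids a union bound over all levels. It is used again in Section V.

**Lemma IV.5.** *Let $\alpha,\beta,\eta>0$ satisfy $\alpha+\beta\le1-\eta$. Suppose that the EVs request independent random rates $X_j\in[0,b_j]$, where $b_j\le\beta C_u$ for all $u\in P(j)$. Suppose that the expected total request under each node $u$ is at most $\alpha C_u$. Scan the EVs in a fixed order of non-decreasing $b_j$, and grant each request in full if it fits.*

*Then each EV $i$ can be denied only on an event that is determined by the other requests and has probability at most $18\alpha\beta/\eta^3$.*

*Proof.* Let $S_u$ be the total request of the EVs under $u$ that precede $i$. A denial requires $S_u>(1-\beta)C_u$ for some $u\in P(i)$.

Let $c_0$ be the smallest limit on $P(i)$, and put $c_l=c_0(1+\eta/2)^l$. Group the nodes of $P(i)$ by the interval $[c_l,c_{l+1})$ containing their limit. Let $z$ be the topmost node of group $l$. A violation anywhere in this group implies $S_z>(\alpha+\eta)c_l$. On the other hand,
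$$\mathbb E S_z\le\alpha c_{l+1}\le(\alpha+\eta/2)c_l,\qquad\operatorname{Var}S_z\le b_i\,\mathbb ES_z\le\tfrac32\alpha\beta c_0c_l .$$
By Chebyshev's inequality, a violation in group $l$ has probability at most $6\alpha\beta\eta^{-2}c_0/c_l$. Finally, $\sum_{l\ge0}c_0/c_l=1+2/\eta\le3/\eta$. ∎

**Theorem IV.6.** *On every radial network with $\kappa\le1$, there is a randomized $O(\varepsilon^{-5})$-competitive algorithm.*

*Proof.* Simulate OCS with $q=1$ in the network with limits $32C_u$. By Theorem IV.3, its good EVs have value $\Omega(\varepsilon)\,\mathrm{OPT}$.

Sample each EV independently with probability $p=2^{-19}\varepsilon^4$. A sampled EV requests $r_i$ whenever the simulation charges it. Grant requests as in Lemma IV.5, with $b_i=r_i$, $\alpha=32p$, $\beta=1-\varepsilon/2$ and $\eta=\varepsilon/4$. This value of $\beta$ is valid by (2).

At any time, the probability of a denial is at most $\varepsilon/8$. By Markov's inequality, a sampled good EV is denied for at most $\varepsilon L_i/4$ time with probability at least $1/2$. It is then idle for at most $\varepsilon L_i/2$ time, so it is fully charged. The expected revenue is $\Omega(p\varepsilon)\,\mathrm{OPT}$. ∎

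## V. The Effect of the Slackness Parameter

### A. Small Slackness

The logarithm in Theorem IV.4 is necessary, however small the charging rates are.

**Theorem V.1.** *Consider a single station with integer limit $C=n\ge1$ and rate limits $k_i=1$, so that $\kappa=1/n$. Every randomized online algorithm has ratio $\Omega(\Lambda)$. Every deterministic one also has ratio $\Omega(\varepsilon^{-\kappa/4})$.*

*Proof.* The claims are trivial for $s>2$, so assume $\varepsilon=1-1/s$. Take integers $B\ge2$ and $q\ge1$ with $B^{2(q-1)}\le1/(2\varepsilon)$.

For $0\le j<q$, an EV of *kind* $j$ has window length $B^{2j}$, demand $B^{2j}/s$ and value $B^j$. All arrivals are at integer times. Since $\varepsilon B^{2j}\le1/2$, a fully charged EV receives at least $1/2$ unit of energy in every unit slot of its window.

The instance consists of rounds. At the start $t$ of a round, $n$ EVs of each kind arrive. Let $p_j$ be the expected number of EVs of kind $j$, old or new, that receive at least $1/2$ during $[t,t+1)$. Then $\sum_jp_j\le2n$. Depending on these numbers, we choose a kind $\ell$ and start the next round at $t+B^{2\ell}$. The $p_j$ are determined by the algorithm and the arrivals up to time $t$, so the instance is fixed independently of the algorithm's random choices.

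An offline schedule earns $nB^\ell$ in this round by serving the new EVs of kind $\ell$.

For the algorithm, spread the value of each fully charged EV evenly over its window. If that window meets the round, it contains $[t,t+1)$, so the EV is counted in $p_j$. The expected revenue assigned to the round is thus at most
$$\sum_jp_jB^{-j}\min\{B^{2j},B^{2\ell}\}=B^\ell\sum_jp_jB^{-|j-\ell|}.\tag{5}$$
At most $2nB^{q-1}$ is assigned to the time after the last round. This is negligible when there are many rounds.

For a randomized algorithm, take $B=2$ and $q=1+\lfloor\log_4(1/(2\varepsilon))\rfloor$. Since $\sum_\ell2^{-|j-\ell|}\le3$, some $\ell$ makes the last sum in (5) at most $6n/q$. The ratio is at least $q/6=\Omega(\Lambda)$.

For a deterministic algorithm, take $q=2n+1$ and $B=\lfloor(2\varepsilon)^{-1/(4n)}\rfloor$. If $B<2$, the claim is trivial. Otherwise, the $p_j$ are integers, so some $p_\ell$ is zero. For this $\ell$ the sum is at most $2n/B$, and the ratio is at least $B/2$. ∎

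For $\kappa=1/n\le1/32$, apply Theorem IV.3 with $q=\min\{\lfloor n/32\rfloor,\Lambda\}$. The optimal deterministic ratio then lies between $\Omega(\Lambda+\varepsilon^{-\kappa/4})$ and $O(\Lambda\,\varepsilon^{-64\kappa})$.

The same construction shows that the radial structure cannot be dropped.

**Proposition V.2.** *Suppose that each of $m\ge8s$ stations has a private feeder of capacity 1 and may also draw from one shared feeder of capacity $s$. With rate limits $k_i=s$ and slackness $s$, every randomized online algorithm has ratio $\Omega(\log(m/s))$.*

*Proof.* Use the rounds above with $B=2$ and $q=\lfloor\log_8(m/s)\rfloor$. In each round, every station receives one EV of each kind, now with demand equal to its window length. Define $p_j$ using only energy from private feeders, so that $\sum_jp_j\le2m$.

Consider the fully charged EVs that receive at least $1/2$ from their private feeder in every slot of their window. By (5), they earn at most a fraction $6/q+o(1)$ of the offline revenue as the number of rounds grows.

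Every other fully charged EV takes more than $1/2$ from the shared feeder. If the rounds last $T$ in total, there are at most $2s(T+4^q)$ such EVs, each worth at most $2^q$. The offline revenue is at least $mT/2^q$. These EVs therefore add a fraction of at most $2s4^q/m+o(1)\le1/q+o(1)$. The ratio is at least $q/7$. ∎

### B. Large Slackness

With large slackness, we compute a fractional schedule online and turn it into full charges with little loss. Fix an integer $n\ge4$ with $s\ge72n^8$, and put $\eta=1/n$.

A *capped schedule* respects the windows and the peak constraints, has rates $x_i(t)\le nD_i/L_i$, and gives each EV at most $D_i$ energy. It earns $v_i/D_i$ per unit given to EV $i$. Let $\Psi(S)$ be the largest energy, and $\mathrm{LP}(S)$ the largest earning, of a capped schedule for $S$.

The value $\Psi(S)$ is a maximum flow. The flow network has one copy of the tree for each interval between consecutive arrivals or deadlines, with one *tree arc* per node. *Rate arcs* lead from the stations to the EVs present, and a *demand arc* of capacity $D_i$ leads from EV $i$ to its sink. By (F1) and (F2),
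$$\mathrm{LP}(S)=\int_0^\infty\Psi(\{i\in S:v_i/D_i>y\})\,dy,\tag{6}$$
so LP is monotone and submodular.

**Lemma V.3.** *Every feasible set $O$ satisfies $\mathrm{LP}(O)\ge(1-2\eta)\,v(O)$.*

*Proof.* Subsets of feasible sets are feasible. By (6), it suffices to prove $\Psi(O)\ge(1-2\eta)D(O)$.

Take a minimum cut. Let $Y(t)$ be the set of EVs whose path contains a cut tree arc at time $t$. Let $Z\subseteq O$ consist of the EVs that belong to $Y(t)$ for more than a fraction $1-\eta$ of their window. By Lemma IV.1, the cut tree arcs have capacity at least
$$\int f(Y)\ge\frac{1-\eta}{1+\eta}\,D(Z)\ge(1-2\eta)D(Z).$$
For $i\in O\setminus Z$, the cut contains either the demand arc of $i$, or rate arcs of $i$ covering at least $\eta L_i$ time. Either choice has capacity at least $D_i$. Adding these contributions proves the claim. ∎

Put $R=n^2$ and $\psi(z)=1-e^{z-1}$.

**Algorithm 3: Large slackness**

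1. *Filter.* Start with $A=\emptyset$. Add an arriving EV $i$ to $A$ if $\mathrm{LP}(i\mid A)\ge\eta v_i$, and reject it otherwise.
2. *Simulate.* Split the demand of each $i\in A$ into $R$ equal portions, served in order. Let $z_i(t)$ be the fraction of its portions completed. Among the present unfinished EVs of $A$, use capped rates $x(t)$ that maximize $\sum_i(v_i/D_i)\psi(z_i(t))\,x_i(t)$. Recompute at arrivals, deadlines and completions of portions.
3. *Round.* Independently, discard each $i\in A$ on arrival with probability $3\eta$, and otherwise choose one of its portions uniformly. While the simulation serves that portion, $i$ requests the rate $(1+\eta)Rx_i(t)$. Grant requests as in Lemma IV.5, with $b_i=2n^3D_i/L_i$.

The random choices in Step 3 do not affect Steps 1 and 2.

**Theorem V.4.** *On every radial network with $\kappa\le1$ and $s\ge72n^8$, Algorithm 3 has expected revenue at least*
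$$(1-3\eta)^2(1-\eta)(1-1/e-\eta)\,\mathrm{OPT}.$$
*With $n=\lfloor(s/72)^{1/8}\rfloor$, its ratio is at most $e/(e-1)+O(s^{-1/8})$ as $s\to\infty$.*

*Proof.* *Filtering.* Let $A$ be the final accepted set and $O$ an optimal set. Each accepted EV raises LP by at least $\eta v_i$. By submodularity, each rejected EV has $\mathrm{LP}(i\mid A)<\eta v_i$. With Lemma V.3, this gives
$$v(A)\le\mathrm{LP}(A)/\eta,\qquad\mathrm{LP}(A)\ge\mathrm{LP}(O)-\eta v(O)\ge(1-3\eta)\mathrm{OPT}.\tag{7}$$

*Simulation.* Let $z_i$ be the final value of $z_i(t)$. Fix a capped schedule attaining $\mathrm{LP}(A)$, and let $z_i^*\le1$ be the fraction of $D_i$ that it delivers. Let $W$ be the time integral of the objective in Step 2.

The rates of the fixed schedule are an available choice at every time. Since $\psi$ is decreasing and $\psi(1)=0$,
$$W\ge\sum_{i\in A}v_iz_i^*\psi(z_i).$$
Each EV has at most one partly served portion, so
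$$W\le\sum_{i\in A}\frac{v_i}R\sum_{j=0}^{Rz_i}\psi(j/R)\le\sum_{i\in A}v_i\Big(\frac1R+z_i-e^{z_i-1}+\frac1e\Big).$$
Combine these bounds, and use $e^{z_i-1}-1/e\ge z_i^*(e^{z_i-1}-1/e)$ together with (7):
$$\sum_{i\in A}v_iz_i\ge\Big(1-\frac1e\Big)\mathrm{LP}(A)-\frac{v(A)}R\ge\Big(1-\frac1e-\eta\Big)\mathrm{LP}(A).\tag{8}$$

*Rounding.* Each request is at most $b_i\le(2n^3/s)k_i\le k_i$. Its expectation is $(1-3\eta)(1+\eta)x_i(t)\le(1-2\eta)x_i(t)$. Lemma IV.5 therefore applies with $\alpha=1-2\eta$ and $\beta=2n^3/s\le\eta$. Whichever portion $i$ has chosen, its probability of denial at any time is at most $36n^6/s\le\eta^2/2$.

With probability $(1-3\eta)z_i$, EV $i$ is kept and chooses a portion that the simulation completes. It then requests $(1+\eta)D_i$ energy in total, and the expected denied energy is at most $\eta^2D_i$. By Markov's inequality, more than $\eta D_i$ is denied with probability at most $\eta$.

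Hence $i$ is fully charged with probability at least $(1-3\eta)(1-\eta)z_i$. The theorem follows from (7) and (8). ∎

## VI. Conclusion

For online all-or-nothing charging under local and global peak constraints, with slackness $s>1$ and rate limits within the peak limits, the optimal randomized competitive ratio is $\Theta(1+\log\frac s{s-1})$. Up to a constant factor, many stations are no harder than one.

Three questions remain. For deep trees with rates close to the peak limits, the optimal randomized ratio lies between $\Omega(\Lambda)$ and $O(\min\{h\Lambda,\varepsilon^{-5}\})$. We have not shown that $e/(e-1)$ is the best limit for large $s$. Finally, our algorithms may drop an accepted EV, and we do not know what ratio is possible on radial networks if the operator must commit some time before the deadline.

## References

[1] B. Alinia, M. H. Hajiesmaili and N. Crespi, "Microgrid revenue maximization by charging scheduling of EVs in multiple parking stations," arXiv:1606.01740, 2016.

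[2] B. Alinia, M. H. Hajiesmaili, Z. J. Lee, N. Crespi and E. Mallada, "Online EV scheduling algorithms for adaptive charging networks with global peak constraints," *IEEE Trans. Sustainable Computing*, 2022.

[3] N. Jain, I. Menache, J. Naor and J. Yaniv, "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters," *ACM Trans. Parallel Computing*, 2015.

[4] B. Lucier, I. Menache, J. Naor and J. Yaniv, "Efficient online scheduling for deadline-sensitive jobs," *SPAA*, 2013.

[5] Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor and J. Yaniv, "Truthful online scheduling with commitments," *EC*, 2015.

[6] F. Eberle, "$O(1/\varepsilon)$ is the answer in online weighted throughput maximization," *STACS*, 2024.

[7] L. Chen, F. Eberle, N. Megow, K. Schewior and C. Stein, "A general framework for handling commitment in online throughput maximization," *Mathematical Programming*, 2020.

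[8] C. Schwiegelshohn and U. Schwiegelshohn, "Maximizing online utilization with commitment," arXiv:1904.06150, 2019.

[9] R. Canetti and S. Irani, "Bounding the power of preemption in randomized scheduling," *SIAM J. Computing*, 1998.

[10] G. Koren and D. Shasha, "MOCA: A multiprocessor on-line competitive algorithm for real-time system scheduling," *Theoretical Computer Science*, 1994.

[11] F. Y. L. Chin and S. P. Y. Fung, "Online scheduling with partial job values: Does timesharing or randomization help?" *Algorithmica*, 2003.

[12] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610, 2021.

[13] A. Bar-Noy, R. Canetti, S. Kutten, Y. Mansour and B. Schieber, "Bandwidth allocation with preemption," *SIAM J. Computing*, 1999.

[14] N. Buchbinder, M. Feldman and R. Schwartz, "Online submodular maximization with preemption," *SODA*, 2015.

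[15] B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén, "Competitive non-preemptive call control," *SODA*, 1994.

[16] A. Chakrabarti, C. Chekuri, A. Gupta and A. Kumar, "Approximation algorithms for the unsplittable flow problem," *Algorithmica*, 2007.

[17] A. Mehta, A. Saberi, U. Vazirani and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, 2007.

[18] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, 1974.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.
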